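# A Short Proof of Wiener Filter Locality in Networks of Cyclostationary Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of cyclostationary processes with a common period can be modeled, after blocking, as a linear dynamic graph of vector stationary processes. Talukdar, Prakash, Materassi and Salapaka studied such graphs with rational dynamics and mutually uncorrelated noises. They showed that, if the graph is well-posed and the noise spectra are positive definite, then the non causal Wiener filter estimating one node from the others exists, is unique, and uses only the parents, children and spouses of that node. This article gives a short, self-contained proof of the whole theorem. When the estimation error is written in terms of the noises, the cost is a sum of squares subject to one linear matrix constraint. Locality follows by deleting any term that is absent from the constraint. Existence and uniqueness follow from one application of Pythagoras' theorem. The spectral density of the outputs is never formed or inverted, and no general theorem on Wiener filters is used.**

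## I. INTRODUCTION

Measurements from power grids, rotating machines and seasonal systems often have statistics that repeat in time. When several such signals influence one another, one would like to find the links between them from observations alone. Talukdar, Prakash, Materassi and Salapaka [1] do this by estimating each signal from all the others. Their main result [1, Theorem 5.1] extends a theorem of Materassi and Salapaka [2] for scalar stationary processes. It says that, in a well-posed and topologically detectable network, the best estimate of a node involves only its kins.

The established proof goes through the spectral density of the outputs. It solves the general Wiener filtering problem, shows that the filter is determined by its output, and matches the zero blocks of the filter with those of the inverse spectral density. It then computes that inverse from the model.

This article replaces that chain by a substitution. Each estimation error is a sum of filtered noises, and only the noises of the target and of its children are constrained to appear in it. Any other noise can be deleted from the error, which lowers the cost. The remaining noises are functions of the target and its kins, and this proves locality. The same substitution reduces existence and uniqueness to the classical Gauss–Markov computation [3], which is carried out in full. The hypotheses and conclusions are those of [1]. In particular, feedback loops, non causal links and colored noises are allowed.

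Sections II and III recall the terminology and the model, and Section IV states the estimation problem. Section V contains the entire proof, followed by a comparison with earlier work. Section VI works through an example and Section VII concludes.

Notation:

$M'$: transpose of $M$

$M^*(z) := M(1/z)'$, the conjugate transpose of a real-rational $M$ when $|z|=1$

$I$, $\mathbf{0}$: identity and zero matrices

$M_k$, $A_{ki}$: the $T\times T$ blocks of a block row $M$ and of a block matrix $A$

$M\neq\mathbf{0}$: the transfer matrix $M$ is not identically zero

$M\succ0$: $M(z)$ is Hermitian positive definite for every $|z|=1$

$\mathbb{E}$: expectation

## II. DEFINITIONS

The notions in this section and the next are those of [1].

*Definition 1 (Kins):* Let $G$ be a directed graph on $\{1,\dots,m\}$. If $i\to k$ is an edge, then $i$ is a parent of $k$ and $k$ is a child of $i$. Two distinct nodes are kins if one is a parent of the other, or if they are spouses, meaning that they have a common child. The undirected graph joining all pairs of kins is $kin(G)$.

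*Definition 2 (Transfer Matrices):* $\mathcal{F}$ is the set of matrices whose entries are real-rational functions of $z$ without poles on the unit circle.

The set $\mathcal{F}$ is closed under sums and products of compatible sizes, and under $M\mapsto M^*$. By Cramer's rule, $M\in\mathcal{F}$ and $M\succ0$ imply $M^{-1}\in\mathcal{F}$. A matrix in $\mathcal{F}$ acts on wide sense stationary processes by convolution with its two-sided impulse response, which decays exponentially. Products of matrices correspond to cascades of filters.

*Definition 3 (Inner Product):* For real, jointly wide sense stationary vector processes of equal dimension, $\langle U,V\rangle:=\mathbb{E}[U(t)'V(t)]$ and $\|U\|^2:=\langle U,U\rangle$. Processes at distance zero are identified.

Scalar processes $x_1,\dots,x_m$ are jointly cyclostationary with period $T$ if their means and joint second moments are unchanged by a time shift of $T$. The blocked processes $X_i(t):=[x_i(tT),\dots,x_i(tT+T-1)]'$ are then jointly wide sense stationary. The theorem of [1] is stated for these $T$-variate processes, and only they appear below.

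## III. LINEAR DYNAMIC GRAPHS

*Definition 4 (Linear Dynamic Graph):* A Linear Dynamic Graph (LDG) is a pair $(\mathbb{H},E)$ of the following kind.

- $E=(E_1',\dots,E_m')'$ consists of $m$ zero mean, mutually uncorrelated, $T$-variate wide sense stationary noises. Its spectral density $\Phi_E(z):=\sum_\tau\mathbb{E}[E(t+\tau)E(t)']z^{-\tau}$ is block diagonal, with blocks $\Phi_1,\dots,\Phi_m\in\mathcal{F}$.
- $\mathbb{H}\in\mathcal{F}$ is an $mT\times mT$ matrix with blocks $\mathcal{H}_{ki}$, and $\mathcal{H}_{kk}=\mathbf{0}$ for all $k$.

The output $X=(X_1',\dots,X_m')'$ satisfies $X=\mathbb{H}X+E$. Equivalently,

$$E=AX,\qquad A:=I-\mathbb{H}. \tag{1}$$

The associated graph $G$ has the edge $i\to k$ exactly when $\mathcal{H}_{ki}\neq\mathbf{0}$.

*Definition 5 (Well-posedness and Detectability):* The LDG is well-posed if $A^{-1}\in\mathcal{F}$, in which case $X=A^{-1}E$. It is topologically detectable if $\Phi_k\succ0$ for all $k$.

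Note that $A_{ki}\neq\mathbf{0}$ exactly when $k=i$ or $k$ is a child of $i$. For $i\neq j$, Definition 1 therefore reads

$$\{i,j\}\in kin(G)\iff A_{ki}\neq\mathbf{0}\ \text{ and }\ A_{kj}\neq\mathbf{0}\ \text{ for some }k. \tag{2}$$

The cases $k=j$, $k=i$ and $k\notin\{i,j\}$ say that $i$ is a parent, a child and a spouse of $j$, respectively.

## IV. NON CAUSAL WIENER FILTERING

*Definition 6 (Estimation Problem):* Fix a node $j$. A filter for $j$ is a family $(W_{ji})_{i\neq j}$ of $T\times T$ matrices in $\mathcal{F}$. It produces the estimate $\hat X_j=\sum_{i\neq j}W_{ji}X_i$. The set of all such estimates is $\mathcal{X}_j=\textit{tf-span}\{X_i\}_{i\neq j}$. The non causal Wiener filtering problem is

$$\min_{\hat X_j\in\mathcal{X}_j}\|X_j-\hat X_j\|^2. \tag{3}$$

Since only rational filters are admitted, attainment of the minimum is part of what has to be proved.

The only analytic fact needed is the usual formula for the covariance of filtered noise. For $T\times mT$ block rows $M,N\in\mathcal{F}$,

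$$\langle ME,NE\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\Big[\sum_{k=1}^m M_k\Phi_kN_k^*\Big](e^{\iota\omega})\,d\omega. \tag{4}$$

In particular, $\|ME\|^2=\sum_k\|M_kE_k\|^2$. In a topologically detectable LDG,

$$M_k\neq\mathbf{0}\ \Longrightarrow\ \|M_kE_k\|^2>0, \tag{5}$$

because the integrand $\operatorname{tr}[M_k\Phi_kM_k^*]$ is positive except at the finitely many points where $M_k$ vanishes.

## V. NETWORK RECONSTRUCTION

*Theorem 5.1 (Talukdar, Prakash, Materassi and Salapaka):* Let $(\mathbb{H},E)$ be a well-posed and topologically detectable LDG with graph $G$, and let $j$ be a node. Then (3) has exactly one solution $\hat X_j$, and exactly one filter satisfies $\hat X_j=\sum_{i\neq j}W_{ji}X_i$. For this filter, $W_{ji}\neq\mathbf{0}$ implies $\{i,j\}\in kin(G)$.

*Proof:* **Substitution.** The error of a filter is $LX$, where $L$ is the block row with $L_j=I$ and $L_i=-W_{ji}$ for $i\neq j$. By well-posedness, $L=MA$ is a bijective change of variable on block rows in $\mathcal{F}$. By (1), $LX=ME$. Choosing an optimal filter is thus the same as choosing $M\in\mathcal{F}$ to

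$$\text{minimize}\quad\sum_k\|M_kE_k\|^2\quad\text{subject to}\quad\sum_kM_kA_{kj}=I, \tag{6}$$

and the filter is recovered as $W_{ji}=-\sum_kM_kA_{ki}$.

**Locality.** Let $M$ solve (6), and suppose that $W_{ji}\neq\mathbf{0}$. Then $M_k\neq\mathbf{0}$ and $A_{ki}\neq\mathbf{0}$ for some $k$. If $A_{kj}$ were zero, replacing $M_k$ by $\mathbf{0}$ would preserve the constraint and, by (5), lower the cost. Hence $A_{kj}\neq\mathbf{0}$, and $i$ and $j$ are kins by (2).

**Existence and uniqueness.** Set

$$S:=\sum_kA_{kj}^*\Phi_k^{-1}A_{kj},\qquad N_k:=S^{-1}A_{kj}^*\Phi_k^{-1}. \tag{7}$$

Here $S\succ0$, since its terms are positive semidefinite on the unit circle and the $j$-th is $\Phi_j^{-1}$. So $N\in\mathcal{F}$, and $N$ satisfies the constraint in (6). Any other feasible row is $N+D$ with $D\neq\mathbf{0}$ and $\sum_kD_kA_{kj}=\mathbf{0}$. For such $D$,

$$\sum_kD_k\Phi_kN_k^*=\Big(\sum_kD_kA_{kj}\Big)S^{-1}=\mathbf{0}.$$

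By (4) and (5), $\|(N+D)E\|^2=\|NE\|^2+\|DE\|^2>\|NE\|^2$. Thus $N$ is the only solution of (6). Exactly one filter is therefore optimal, which gives existence and both uniqueness claims. ■

The locality step does not depend on (7) or on any inverse spectral density. The next corollary shows this by applying the same step to singular noise spectra and to causal filters. A matrix in $\mathcal{F}$ is called causal if its impulse response vanishes at negative times.

*Corollary 5.1:* Consider a well-posed LDG, not necessarily topologically detectable. For every filter for $j$, there is a filter that uses only the kins of $j$ and whose mean square error is no larger. If $\mathbb{H}$, $A^{-1}$ and the given filter are causal, the new filter can be taken causal.

*Proof:* The substitution leading to (6) does not use detectability. In $M=LA^{-1}$, replace $M_k$ by $\mathbf{0}$ for every $k$ with $A_{kj}=\mathbf{0}$. The constraint still holds and the cost does not increase. The new filter has entries $-\sum_{k:\,A_{kj}\neq\mathbf{0}}M_kA_{ki}$, which by (2) vanish unless $i$ is a kin of $j$. Sums and products of causal matrices are causal. ■

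Without detectability the corollary does not assert that an optimal filter exists, or that every optimal filter is local.

Three earlier lines of argument are relevant to Theorem 5.1.

1) *The inverse spectral density.* The proof in [1] follows [2] and ends with the identity $\Phi_X^{-1}=A^*\Phi_E^{-1}A$. That identity is quick to derive, but it is not yet a statement about problem (3). Three further results connect the two:
   - the uniqueness of filter representations [1, Lemma 4.1];
   - the solution of the general Wiener problem [1, Theorem 4.1];
   - a lemma matching the zero blocks of the filter with those of $\Phi_X^{-1}$ [1, Lemma 4.2].

   Their scalar versions are proved in [2], using frequencywise minimization, the projection theorem and a block triangular factorization. The third is related to the description of partial correlation graphs by inverse spectra [4]. The short proof in [5, Theorem 3.1] concerns only the zero pattern of $\Phi_X^{-1}$, so it needs the same connection to yield Theorem 5.1. The proof above uses neither the identity nor these three results.

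2) *Modified noises.* The closest precedent is a second argument of Materassi and Salapaka [2, Lemma 28 and Theorem 29 of the arXiv version]. For scalar networks, they show that the observed signals lie in the span of the processes $e_k+H_{kj}e_j$, $k\neq j$. With uniqueness already established, they express the Wiener filter as a sum of child, parent and spouse terms. The idea of working with the noises and setting the children of $j$ apart is theirs. Here the error is parametrized instead of the observations, so the noises remain uncorrelated and the cost separates. No lemma on spans or separate uniqueness theorem is required.

3) *Graphical separation.* Materassi and Salapaka [6] prove the broader result that d-separation implies sparsity of both causal and non causal Wiener filters. Their development uses general Wiener filter theory and transformations of the network. It also adopts a stronger notion of well-posedness, in which every principal block submatrix of $A$ is invertible. Locality of causal Wiener filters is already treated in [2] and [6], and Corollary 5.1 is included only to show how little the deletion step needs.

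The last step of the proof of Theorem 5.1 is the standard argument for Aitken's generalized least squares estimator [3], written for transfer matrices. In signal processing, a filter of the form (7) is known as a minimum variance distortionless filter [7]. The resulting expression $W_{ji}=-S^{-1}\sum_kA_{kj}^*\Phi_k^{-1}A_{ki}$ agrees with the one obtained from $\Phi_X^{-1}$ and is not new. The contribution of this article is the reduction to (6), in which locality can be read off before the optimum is computed.

## VI. RESULTS

The deletion step can be followed by hand in a small network with feedback. Take $T=1$, uncorrelated white noises of unit variance, and

$$x_1=\tfrac12z^{-1}x_5+e_1,\quad x_2=x_1+e_2,\quad x_3=e_3,\quad x_4=x_2+x_3+e_4,\quad x_5=x_4+e_5.$$

The network is well-posed because $\det A=1-\frac12z^{-1}$ has no zero on the unit circle. Node 2 has parent 1, child 4 and spouse 3, while node 5 is not one of its kins.

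Consider the estimate $\frac12(x_1-x_3+x_5)$ of $x_2$, which uses node 5. Its error is $\frac12(e_2-e_4-e_5)$, with cost $3/4$. Since $A_{52}=0$, the term in $e_5$ may be deleted. This leaves the error $\frac12(e_2-e_4)$, with cost $1/2$, and the estimate

$$\hat x_2=x_2-\tfrac12(e_2-e_4)=\tfrac12(x_1-x_3+x_4),$$

which uses only kins. In (7) one finds $S=2$ and $NE=\frac12(e_2-e_4)$, so this is the Wiener estimate. The closed-loop spectra were not needed at any point.

## VII. CONCLUSIONS

For a well-posed and topologically detectable LDG, estimating one node from the others amounts to minimizing a sum of squares under one linear matrix constraint. The constraint involves only that node and its children, which is why the Wiener filter is supported on the kins. Together with one orthogonality computation, this proves the main theorem of [1] in full, including the existence of a rational optimal filter and its uniqueness.
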